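# Minimax Limits for Quantized Linear Models: A Short Geometric Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model that is learned from noisy data and stored in a few bits per parameter suffers both a statistical error and a rounding error. Saha, Pilanci and Goldsmith proved an asymptotic lower bound on the combined minimax risk for the linear model $y=X\theta+v$ with a budget of $B$ bits per dimension. Their proof uses mutual information under a Gaussian prior, and then removes the part of that prior lying outside the parameter space. In this work, we give a short, self-contained proof that needs neither step. We draw $\theta$ from a sphere and use one reflection to bound the risk in terms of two angles. The first angle is controlled by the Cauchy–Schwarz inequality, and the second by a union bound. The resulting inequality is explicit in every dimension $d\ge2$, requires no rank assumption on $X$, and improves the quantization term by replacing the smallest singular value of $X$ with the largest. The same geometry also gives a brief analysis of the matching random code.

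## 1 Introduction

A trained model often has to fit into a small memory or pass through a slow link. It is then natural to ask how much accuracy is lost by the best possible method of learning and quantizing it. We study this question for data $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$ drawn from the **noisy planted model**

$$
y=X\theta+v,\qquad v\sim\mathcal N(0,\sigma^2I_n),\qquad \theta\in\Theta\triangleq\{\theta\in\mathbb R^d:\|\theta\|^2\le dc^2\}. \tag{NPM}
$$

Let $\mathcal R_{B,c}$ be the minimax mean squared error per coordinate among estimates described by $dB$ bits. The main theorem of Saha, Pilanci and Goldsmith [1, Thm. 3.4] states that, if the singular values of $X$ lie in $[\sigma_{\min},\sigma_{\max}]$, then

$$
\liminf_{d\to\infty}\mathcal R_{B,c}\ \ge\ \frac{c^2\sigma^2}{\sigma^2+c^2\sigma_{\max}^2}+\frac{c^4\sigma_{\min}^2}{\sigma^2+c^2\sigma_{\min}^2}\,2^{-2B}. \tag{1}
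$$

Our purpose is to prove (1) by elementary geometry. We set up the problem in §2 and state a stronger, finite-dimensional bound in §3. Its entire proof consists of the construction in §2.2 and the four short Apps. A–D, and it invokes no result from the references. In §4, which is not needed for (1), we recover the guarantee for the random code of [1].

### 1.1 Significance and Related Work

The closest works are [1] and the earlier paper of Zhu and Lafferty [2], who proved the case $X=I$ as a quantized version of Pinsker's theorem [3]. These contain the only proofs that we know of, and they follow the same plan. Under the prior $\mathcal N(0,\delta^2c^2I_d)$, they split the risk at the posterior mean and bound the quantization part by entropy inequalities. This prior is not supported on $\Theta$, so they then estimate the risk outside $\Theta$ and take two successive limits, $d\to\infty$ and $\delta\uparrow1$. For general $X$, [1] also computes a determinant and a trace from the singular value decomposition. Table 1 shows what replaces each step.

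| Step | Proofs in [1], [2] | This work |
|---|---|---|
| Keeping $\theta$ in $\Theta$ | Shrunken prior, $\chi^2$ tail bound, fourth moments, double limit | No argument needed |
| General $X$ (in [1]) | SVD, determinant and trace of covariances | One splitting of the noise |
| Learning risk | Gaussian posterior calculation | Reflection and Cauchy–Schwarz |
| Quantization risk | Mutual information, differential entropy, Gaussian maximum entropy | Union bound |

*Table 1: Ingredients of the lower bound.*

Each of our ingredients has a history. Projecting the parameter onto the line through the observation belongs to Stein's geometric account of shrinkage [4], as presented by Brown and Zhao [5]. Beran [6] used orthogonal invariance to derive the unquantized minimax bound on a ball. Separating estimation error from quantization error goes back to work on remote source coding, notably by Wolf and Ziv [7]. Counting spherical caps is the geometric approach to source coding of Sakrison [8] and Wyner [9], and a noiseless bound with the same exponent as our Lemma 3.3 is derived from entropy in [10]. Our splitting of the noise is an easy case of the comparison of linear experiments of Hansen and Torgersen [11].

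Our contribution is to combine these ideas into the exact two-angle inequality of Lemma 3.1, which handles the noise and the bit budget together. The splitting of the noise would, on its own, reduce (1) to the setting of [2]. Lemma 3.1 also removes the entropy and truncation arguments used there, so the simplification applies already when $X=I$.

## 2 Model Quantization: A Geometric Perspective

Throughout, $d\ge2$, $n\ge1$ and $B,c,\sigma>0$, and $\|\cdot\|$ is the Euclidean norm. The matrix $X$ is fixed, and $\sigma_{\max}>0$ is any upper bound on its singular values.

### 2.1 Learning Codes and the Minimax Risk

**Definition 2.1.** An $(n,d,B)$-**learning code** is a measurable map $\mathsf Q:\mathbb R^n\to\mathcal S$, where the **codebook** $\mathcal S=\{z_1,\dots,z_N\}\subset\mathbb R^d$ has $N\le2^{dB}$ elements. Both $\mathsf Q$ and $\mathcal S$ may depend on $X$.

The minimax risk is

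$$
\mathcal R_{B,c}\triangleq\inf_{\mathsf Q}\ \sup_{\theta\in\Theta}\ \frac1d\,\mathbb E_v\|\mathsf Q(X\theta+v)-\theta\|^2 .
$$

Every encoder–decoder pair of [1] defines a code in this sense, with the additional restriction $\mathcal S\subseteq\Theta$. A lower bound for our class therefore holds for theirs.

### 2.2 A Spherical Prior and Two Angles

Set $\tau\triangleq\sigma/\sigma_{\max}$. Draw independently

$$
\theta\ \text{uniform on }\{\|\theta\|=c\sqrt d\},\qquad g\sim\mathcal N(0,I_d),\qquad w\sim\mathcal N(0,\ \sigma^2I_n-\tau^2XX^\top).
$$

The last covariance is positive semidefinite by the choice of $\tau$. Define

$$
u\triangleq\theta+\tau g,\qquad y\triangleq Xu+w .
$$

Then $y-X\theta=\tau Xg+w$ has law $\mathcal N(0,\sigma^2I_n)$ and is independent of $\theta$, so $y$ follows (NPM). Since $\theta$ always lies in $\Theta$, every code satisfies

$$
\sup_{\theta\in\Theta}\ \frac1d\,\mathbb E_v\|\mathsf Q(X\theta+v)-\theta\|^2\ \ge\ \frac1d\,\mathbb E\|\mathsf Q(y)-\theta\|^2, \tag{2}
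$$

where the expectation on the right is over $(\theta,g,w)$.

For each codeword $z_j$, fix a line $\ell_j$ through the origin that contains it. Almost surely $u\neq0$, and we define:

- the **learning angle** $\alpha$, which is the angle between $\theta$ and $u$;
- the **quantization angle** $\beta\in[0,\pi/2]$, which is the smallest of the angles between the line $\mathbb Ru$ and the lines $\ell_1,\dots,\ell_N$.

## 3 Lower Bound for the Minimax Risk

The proof rests on two observations.

1. The data depend on $\theta$ only through $u$, and $u$ cannot distinguish $\theta$ from its mirror image in the line $\mathbb Ru$. The component of $\theta$ perpendicular to this line is therefore lost, whatever the budget.
2. The remaining component lies along a uniformly random line, which is unlikely to be close to any of $2^{dB}$ lines fixed in advance.

The following lemmas make these observations quantitative in the setting of §2.2. They are proved in Apps. A, B and C, respectively.

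**Lemma 3.1.** *Every learning code satisfies*

$$
\frac1d\,\mathbb E\|\mathsf Q(y)-\theta\|^2\ \ge\ c^2\Big(\mathbb E\sin^2\alpha+\mathbb E\cos^2\alpha\cdot\mathbb E\sin^2\beta\Big).
$$

**Lemma 3.2.** *The learning angle satisfies*

$$
\mathbb E\sin^2\alpha\ \ge\ \frac{d-1}{d+2}\cdot\frac{\tau^2}{c^2+\tau^2}.
$$

**Lemma 3.3.** *For any codebook with at most $2^{dB}$ elements, the quantization angle satisfies*

$$
\mathbb E\sin^2\beta\ \ge\ \frac{d-1}{d+1}\cdot2^{-2Bd/(d-1)}.
$$

Substituting the last two lemmas into the first gives the theorem; see App. D.

**Theorem 3.4.** *For all $d\ge2$, $n\ge1$, $B,c,\sigma>0$, and every $X\in\mathbb R^{n\times d}$ with singular values at most $\sigma_{\max}$,*

$$
\mathcal R_{B,c}\ \ge\ \frac{d-1}{d+2}\left(\frac{c^2\sigma^2}{\sigma^2+c^2\sigma_{\max}^2}+\frac{c^4\sigma_{\max}^2}{\sigma^2+c^2\sigma_{\max}^2}\,2^{-2Bd/(d-1)}\right). \tag{3}
$$

*Consequently, along any sequence of such matrices,*

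$$
\liminf_{d\to\infty}\mathcal R_{B,c}\ \ge\ \frac{c^2\sigma^2}{\sigma^2+c^2\sigma_{\max}^2}+\frac{c^4\sigma_{\max}^2}{\sigma^2+c^2\sigma_{\max}^2}\,2^{-2B}. \tag{4}
$$

*In particular, (1) holds.*

The bound (4) is strictly larger than (1) whenever $\sigma_{\min}<\sigma_{\max}$. Its two terms are equal at $B=\frac12\log_2(c^2\sigma_{\max}^2/\sigma^2)$, so the threshold budget discussed in [1] can be written without the condition number of $X$. The bound (3) is in closed form, whereas the finite-dimensional bound in [1, App. N] leaves a parameter to be optimized numerically.

**Remark 1.** The proof bounds the right side of (2) for every code. It therefore also covers codes in which the encoder and decoder share a random seed: apply it for each value of the seed, and average.

## 4 A Matching Learning Code

We now consider **Random Correlation Maximization (RCM)**, the code of [1, §4.2], which extends a construction of [2]. Assume that $n\ge d$ and that the singular values of $X$ lie in $[\sigma_{\min},\sigma_{\max}]$ with $\sigma_{\min}>0$. Put

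$$
\hat\theta\triangleq(X^\top X)^{-1}X^\top y,\qquad \nu\triangleq\frac{\sigma^2}{d}\operatorname{Tr}\big[(X^\top X)^{-1}\big],\qquad h(x)\triangleq\frac{x}{\sqrt{x+\nu}},\qquad \rho\triangleq\sqrt{1-2^{-2B}}.
$$

**Magnitude.** Let $\tilde b^2$ be the point of $\{k/\sqrt d:k=1,\dots,\lceil c^2\sqrt d\,\rceil\}$ nearest to $\|\hat\theta\|^2/d-\nu$.

**Direction.** Draw $N=\lfloor2^{dB}\rfloor$ independent uniform unit vectors from shared randomness. Let $\tilde s$ be the one making the smallest angle with $\hat\theta$.

**Output.** Return $\tilde\theta\triangleq\sqrt d\,\rho\,h(\tilde b^2)\,\tilde s$. This takes $dB+O(\log d)$ bits.

**Proposition 4.1.** *Uniformly over $\theta\in\Theta$, with $b^2\triangleq\|\theta\|^2/d$, the output of RCM satisfies*

$$
\frac1d\|\tilde\theta-\theta\|^2=\frac{b^2\nu}{b^2+\nu}+\frac{b^4}{b^2+\nu}\,2^{-2B}+O_P(d^{-1/2}).
$$

The proof is in App. E. Kipnis and Reeves [12] obtained the rate $d^{-1/2}$ for random spherical codes when $X=I$ and $\theta$ lies in a thin shell.

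Since $b\le c$ and $\sigma^2/\sigma_{\max}^2\le\nu\le\sigma^2/\sigma_{\min}^2$, the two main terms sum to at most

$$
\frac{c^2\sigma^2}{\sigma^2+c^2\sigma_{\min}^2}+\frac{c^4\sigma_{\max}^2}{\sigma^2+c^2\sigma_{\max}^2}\,2^{-2B}.
$$

This recovers [1, Thm. 4.2], whose quantization term is exactly the one in (4). The normalized loss of RCM is bounded, so the same bound holds for its expectation up to $o(1)$. Hence, when $\sigma_{\min}=\sigma_{\max}$, the bound (4) is attained by codes with shared randomness and $B+o(1)$ bits per dimension.

## 5 Conclusions

We proved the minimax lower bound for quantized linear regression from a spherical prior, a reflection and two elementary estimates. The learning risk and the quantization risk each correspond to one angle. The argument holds in every dimension $d\ge2$ and uses only the largest singular value of the feature matrix. It does not determine the exact risk when the singular values differ, and we have not revisited the computationally efficient quantizers of [1].

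## Appendix A. Proof of Lemma 3.1: Splitting the risk by a reflection

Write $z=\mathsf Q(y)$, and let $m$ be the orthogonal projection of $\theta$ onto $\mathbb Ru$. Condition on $(u,w)$. Then $z$ is fixed, and $\theta$ has density proportional to $\exp(-\|u-\theta\|^2/2\tau^2)$ on its sphere.

Consider the reflection that acts as $+1$ on $\mathbb Ru$ and as $-1$ on $u^\perp$. It is orthogonal and fixes $u$, so it preserves the conditional law of $\theta$. It leaves $m$ unchanged and negates $\theta-m$. Hence $\langle\theta-m,\,m-z\rangle$ has mean zero, and

$$
\mathbb E\|\theta-z\|^2=\mathbb E\|\theta-m\|^2+\mathbb E\|m-z\|^2 .
$$

We have $\|\theta-m\|^2=dc^2\sin^2\alpha$ and $\|m\|^2=dc^2\cos^2\alpha$. Since $m$ lies on $\mathbb Ru$ and $z$ lies on some $\ell_j$, we also have $\|m-z\|\ge\|m\|\sin\beta$. Therefore

$$
\frac1d\,\mathbb E\|\theta-z\|^2\ \ge\ c^2\,\mathbb E\big[\sin^2\alpha+\cos^2\alpha\,\sin^2\beta\big].
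$$

Finally, applying the same rotation to $\theta$ and $u$ preserves their joint law and does not change $\alpha$. So, given $\alpha$, the direction $u/\|u\|$ is uniform. Since $\beta$ is a function of this direction, it is independent of $\alpha$, and the expectation of the product factors. ∎

## Appendix B. Proof of Lemma 3.2: The learning angle

Condition on $\theta$, and choose coordinates in which $\theta=(c\sqrt d,0,\dots,0)$. Let $W=g_2^2+\dots+g_d^2$, so that

$$
\|u\|^2=u_1^2+\tau^2W,\qquad \sin^2\alpha=\frac{\tau^2W}{\|u\|^2}.
$$

Here $W$ is independent of $u_1$, with $\mathbb EW=d-1$, $\mathbb EW^2=(d-1)(d+1)$ and $\mathbb Eu_1^2=dc^2+\tau^2$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\sin^2\alpha\ \ge\ \frac{\tau^2(\mathbb EW)^2}{\mathbb E\big[W\|u\|^2\big]}=\frac{(d-1)\tau^2}{dc^2+(d+2)\tau^2}\ \ge\ \frac{d-1}{d+2}\cdot\frac{\tau^2}{c^2+\tau^2}.\qquad∎
$$

## Appendix C. Proof of Lemma 3.3: The quantization angle

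In spherical coordinates, the angle $\phi\in[0,\pi/2]$ between a uniformly random line and a fixed line has density $C_d\sin^{d-2}\phi$, where $C_d$ is a normalizing constant. For $0<t\le1$, the substitution $\sin\phi=tx$ gives

$$
\mathbb P(\sin\phi\le t)=t^{d-1}\int_0^1\frac{C_d\,x^{d-2}}{\sqrt{1-t^2x^2}}\,dx\ \le\ t^{d-1}, \tag{5}
$$

because the integral increases with $t$ and equals $1$ at $t=1$.

Let $t_0=2^{-Bd/(d-1)}$. The line $\mathbb Ru$ is uniformly random, so a union bound over $\ell_1,\dots,\ell_N$ gives

$$
\mathbb P(\sin\beta\le t)\le2^{dB}t^{d-1}=(t/t_0)^{d-1}.
$$

Hence

$$
\mathbb E\sin^2\beta=\int_0^12t\,\mathbb P(\sin\beta>t)\,dt\ \ge\ \int_0^{t_0}2t\Big(1-(t/t_0)^{d-1}\Big)dt=\frac{d-1}{d+1}\,t_0^2.\qquad∎
$$

## Appendix D. Proof of Theorem 3.4: Combining the two angles

Set

$$
\kappa=\frac{d-1}{d+2},\qquad p=\frac{\tau^2}{c^2+\tau^2}=\frac{\sigma^2}{\sigma^2+c^2\sigma_{\max}^2},\qquad q=2^{-2Bd/(d-1)} .
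$$

Lemmas 3.2 and 3.3 give $\mathbb E\sin^2\alpha\ge\kappa p$ and $\mathbb E\sin^2\beta\ge\kappa q$. The function $(s,t)\mapsto s+(1-s)t$ is nondecreasing in each variable on $[0,1]^2$. By (2) and Lemma 3.1,

$$
\mathcal R_{B,c}\ \ge\ c^2\big(\kappa p+(1-\kappa p)\kappa q\big)\ \ge\ \kappa c^2\big(p+(1-p)q\big).
$$

This is (3), and letting $d\to\infty$ gives (4). By continuity, (4) also holds if $\sigma_{\max}$ only bounds the limit superior of the largest singular values. Since $s\mapsto c^4s^2/(\sigma^2+c^2s^2)$ is increasing on $[0,\infty)$ and $\sigma_{\min}\le\sigma_{\max}$, (4) implies (1). ∎

## Appendix E. Proof of Proposition 4.1: RCM guarantee

Here $\theta\in\Theta$ is deterministic. Write $U\simeq V$ if $U-V=O_P(d^{-1/2})$ uniformly in $\theta$ and $X$, with $B,c,\sigma,\sigma_{\min},\sigma_{\max}$ fixed.

**The magnitude.** The error $e=\hat\theta-\theta$ is a centered Gaussian vector. Its covariance has trace $d\nu$ and eigenvalues at most $\sigma^2/\sigma_{\min}^2$. Thus $\|e\|^2$ and $\langle\theta,e\rangle$ have variance $O(d)$, and Chebyshev's inequality gives

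$$
\|\hat\theta\|^2/d\simeq b^2+\nu,\qquad \langle\theta,\hat\theta\rangle/d\simeq b^2 .
$$

The grid has a point within $1/\sqrt d$ of $b^2$, so $\tilde b^2\simeq b^2$. Since $\nu$ is bounded away from zero,

$$
h(\tilde b^2)\simeq h(b^2),\qquad \frac{\langle\theta,\hat\theta\rangle}{\sqrt d\,\|\hat\theta\|}\simeq h(b^2). \tag{6}
$$

**The direction.** Let $\gamma$ be the angle between $\tilde s$ and $\hat\theta$. A uniform unit vector lies within angle $\arcsin t$ of $\hat\theta$ with probability $\frac12\mathbb P(\sin\phi\le t)$. By (5) and $C_d\ge2/\pi$, this probability is between $t^{d-1}/(\pi d)$ and $t^{d-1}$. Take $t_\pm=2^{-B}\exp(\pm1/\sqrt d)$, which are less than $1$ for large $d$. Then

$$
\mathbb P(\gamma\le\arcsin t_-)\le Nt_-^{d-1}\to0,\qquad \mathbb P(\gamma>\arcsin t_+)\le\exp\Big(-\frac{Nt_+^{d-1}}{\pi d}\Big)\to0 .
$$

Hence $\cos\gamma\simeq\rho$.

Write $\tilde s=(\cos\gamma)\,\hat\theta/\|\hat\theta\|+r$, where $r\perp\hat\theta$ and $\|r\|\le1$. Given $\hat\theta$, the law of $r$ is invariant under orthogonal maps of $\hat\theta^\perp$, so $\mathbb E\langle\theta,r\rangle^2\le dc^2/(d-1)$. Together with (6), this gives $\langle\theta,\tilde s\rangle/\sqrt d\simeq\rho\,h(b^2)$.

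**Completing the proof.** Expanding the square,

$$
\begin{aligned}
\frac1d\|\tilde\theta-\theta\|^2&=b^2+\rho^2h(\tilde b^2)^2-2\rho\,h(\tilde b^2)\,\frac{\langle\theta,\tilde s\rangle}{\sqrt d}\\
&\simeq b^2-\rho^2h(b^2)^2=\frac{b^2\nu}{b^2+\nu}+\frac{b^4}{b^2+\nu}\,2^{-2B}.\qquad∎
\end{aligned}
$$
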